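# Two-sided distributionally robust simple integer recourse with mean, variance and support information

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distributionally robust simple integer recourse (DR-SIR) function is the worst-case expected cost of a rounded-up shortage or surplus. Xie and Ahmed found a closed form for it when only shortage is penalized and only the mean and a bounded support interval are known. We give a closed form when both shortage and surplus are penalized and the variance is known as well. It is the maximum of at most 80 explicit terms, whatever the length of the support $[L,U]$. We also give two-sided formulas for mean–support information, with or without the mean absolute deviation.

For mean–support information, with integer $L,U$, a mean in $[L+1,U-1]$ and bounded decisions, we construct an exact mixed-integer second-order conic formulation with $\lceil\log_2(U-L)\rceil+3$ binary variables. This number is optimal up to an additive constant. In contrast, when the variance is known and the support is wide relative to the standard deviation, even the one-sided function has no mixed-integer convex representation.

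## 1 Introduction

### Background

In a simple integer recourse model [10], a decision $x_j$ is taken before a random quantity $\tilde\xi_j$ is observed. The resulting shortage or surplus is rounded up and charged at rate $q_j$ or $r_j$. If each marginal distribution is known only to belong to a family $\mathcal P_j$, the distributionally robust model is

$$\min_{x\in X}\Big\{f_0(x)+\sum_{j=1}^n f_j(x_j)\Big\},\tag{1}$$

where $f_0$ is the first-stage cost. From now on we fix one component and drop its index. Its *DR-SIR function* is

$$f(x)=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\big[v(\tilde\xi-x)\big],\qquad v(\omega)=q\lceil\omega_+\rceil+r\lceil(-\omega)_+\rceil .\tag{2}$$

Xie and Ahmed [18] computed $f$ when $r=0$ and $\mathcal P$ consists of all distributions on $[L,U]$ with mean $\mu$, for integers $L,U\ge0$ with $L+1\le\mu\le U-1$. They also represented its epigraph by a mixed-integer second-order conic (MISOC) program with order $U-L$ binary variables and cones. They left open the two-sided function and families defined by a second moment, a mean deviation, or bounds on the mean.

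Later work has taken other routes. Postek et al. [13] approximate integer recourse models under information on the mean and the mean absolute deviation (MAD). Van Beesten, Romeijnders and Morton [16] analyze Wasserstein balls, and they restrict the distributions in Wasserstein and moment-based families so that the model becomes convex. Zhang, Li and Han [19] develop convex relaxations for general integer recourse. To our knowledge, none of these gives a formula for (2) under mean–variance or mean–MAD information.

The closest exact results concern losses without jumps. They include Scarf's mean–variance bound [15], its bounded-support versions (see [8]), and the mean–MAD bound of Ben-Tal and Hochman [2]. For integer-valued random variables, there are the discrete moment bounds of Prékopa [14], Courtois and Denuit [5], and Ninh, Hu and Allen [12].

We borrow two ideas from this literature: certifying optimality by a quadratic majorant, and the fact that such a majorant touches a line at no more than two consecutive integers. The additional difficulty in (2) is that the majorant can also touch the flat part of a step. A worst-case atom can therefore be non-integer, and we must find the step on which it lies.

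### Contributions

Let $q,r\ge0$ with $q+r>0$, and let $L<\mu<U$ be real. We consider three families:

- $\mathcal P^0$: all distributions on $[L,U]$ with mean $\mu$;
- $\mathcal P^{\rm var}$: those in $\mathcal P^0$ with variance $\sigma^2$;
- $\mathcal P^{\rm mad}$: those in $\mathcal P^0$ with $\mathbb E|\tilde\xi-\mu|=\delta$.

Our results are as follows.

- Theorem 1 gives the two-sided function for $\mathcal P^{\rm var}$, for all real $x$ and every variance strictly between its extreme values. It needs neither integrality of $L,U$ nor a gap between $\mu$ and the endpoints.
- Theorem 2 gives the two-sided functions for $\mathcal P^0$ and $\mathcal P^{\rm mad}$. Its special case $\mathcal P=\mathcal P^0$, $r=0$ contains the formula of [18, Theorem 1].
- Theorem 3 gives, for $\mathcal P^0$ under the assumptions of [18], a two-sided MISOC formulation of size $O(\log(U-L))$ and a matching lower bound on the number of integer variables. It also shows that no mixed-integer convex formulation exists for $\mathcal P^{\rm var}$ when $r=0$, $\mu-L\ge3\sigma+2$ and $U-\mu\ge\sigma$.

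## 2 Analytical Expressions

### Main Results

Fix $x$ and write

$$a=L-x,\quad b=U-x,\quad m=\mu-x,\quad A=\lfloor a\rfloor+1,\quad B=\lceil b\rceil-1 .$$

The integers in $(a,b)$ form the possibly empty set $\Lambda=\{A,\dots,B\}$. They divide $[a,b]$ into the *cells* $C_k=[k,k+1]\cap[a,b]$, $A-1\le k\le B$. On $(k,k+1)$ the loss $v$ equals

$$h_k=\max\{q(k+1),-rk\}.$$

For $\omega\in[a,b]$, define $g(\omega)=\max\{h_k:\omega\in C_k\}$. This function is upper semicontinuous and $g\ge v$. With $\ell_+(\omega)=q(\omega+1)$ and $\ell_-(\omega)=r(1-\omega)$, we have

$$g(k)=\max\{\ell_+(k),\ell_-(k)\}\qquad(k\in\Lambda).\tag{3}$$

The *reflection* $\omega\mapsto-\omega$ replaces the data $(q,r,a,b,m)$ by $(r,q,-b,-a,-m)$ and does not change the worst-case value.

For $\mathcal P^{\rm var}$ we assume

**(A1)** $0<\sigma^2<(\mu-L)(U-\mu)$.

In the two boundary cases the family consists of a single distribution, so nothing is lost. For $s>m$, $\tau\in\mathbb R$ and $k\in\mathbb Z$, let

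$$s^*=m-\frac{\sigma^2}{s-m},\qquad R(\tau)=\tau+\sqrt{\sigma^2+(m-\tau)^2},\qquad \rho=R(0),\qquad \tau_k=\frac{h_k}{q}-1 .$$

A set $T$ of at most three points carries at most one distribution with mean $m$ and variance $\sigma^2$. On $\{s^*,s\}$, the mass of $s$ is $\sigma^2/(\sigma^2+(s-m)^2)$. On three distinct points $s,s',s''$, the mass of $s$ is

$$\frac{\sigma^2+(m-s')(m-s'')}{(s-s')(s-s'')},\tag{4}$$

and the distribution exists exactly when all three masses are nonnegative. Let $V(T)$ be the expectation of $g$ under this distribution. Put $V(T)=-\infty$ if the distribution does not exist or $T\not\subseteq[a,b]$.

We use four kinds of sets. In $T_2$ and $T_3$, $k$ stands for $\lfloor s^*\rfloor$. In $T_4$, $z$ stands for $\lfloor R(\tau_k)\rfloor$.

$$\begin{aligned}
T_1(s)&=\{s^*,\ s\},\\
T_2(s)&=\{\max\{a,k\},\ k+1,\ s\},\\
T_3(s)&=\Big\{k,\ \ k+\frac{(s-k)\sqrt r}{\sqrt r+\sqrt{g(s)-h_k}},\ \ s\Big\},\\
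T_4(k)&=\Big\{\tau_k-\sqrt{(z-\tau_k)(z+1-\tau_k)},\ \ z,\ \ z+1\Big\}.
\end{aligned}\tag{5}$$

Their arguments range over

$$\begin{aligned}
S&=(m,b]\cap\Big(\{b,\,B,\,\lfloor m\rfloor+1\}\cup\{z\in\mathbb Z:|z-\rho|<3\ \text{ or }\ |z-R(\tau_{A-1})|<1\}\Big),\\
J&=\{A-1\}\cup\{k\in\mathbb Z:|k+\rho|<3\}.
\end{aligned}\tag{6}$$

Any item whose definition involves division by zero or the square root of a negative number is omitted. Finally, let

$$G(q,r,a,b,m)=\max\Big\{\max_{s\in S,\ 1\le l\le3}V(T_l(s)),\ \max_{k\in J}V(T_4(k))\Big\}.\tag{7}$$

Since $|S|\le11$ and $|J|\le7$, this maximum has at most 40 terms.

**Theorem 1.** *Let $\mathcal P=\mathcal P^{\rm var}$ and assume (A1). For every $x\in\mathbb R$,*

$$f(x)=\max\big\{G(q,r,a,b,m),\ G(r,q,-b,-a,-m)\big\}.\tag{8}$$

*The function $f$ is lower semicontinuous, and it is continuous outside $(L+\mathbb Z)\cup(U+\mathbb Z)$.*

Thus $f(x)$ is obtained by a fixed number of arithmetic operations, comparisons, roundings and square roots. For the other two families the formulas are shorter. One of them uses the assumption

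**(A2)** $L+1\le\mu\le U-1$.

**Theorem 2.** *(a) Let $\mathcal P=\mathcal P^0$. Then*

$$f(x)=\max\Big\{\frac{(z-m)g(y)+(m-y)g(z)}{z-y}:\ y,z\in\{a,A,B,b\}\cap[a,b],\ y\le m<z\Big\}.\tag{9}$$

*Under (A2), $f(x)=q(\mu-x+1)$ for $x\le L$ and $f(x)=r(x-\mu+1)$ for $x\ge U$. For $L<x<U$, with $i=\lceil U-x\rceil$ and $j=\lceil x-L\rceil$,*

$$f(x)=\begin{cases}\max\Big\{q(\mu-x+1),\ rj+\dfrac{(qi-rj)(\mu-L)}{i+x-L-1}\Big\},& qi\ge rj,\\[3mm] \max\Big\{r(x-\mu+1),\ qi+\dfrac{(rj-qi)(U-\mu)}{j+U-x-1}\Big\},& qi\le rj.\end{cases}\tag{10}$$

*(b) Let $\mathcal P=\mathcal P^{\rm mad}$ with $0<\delta<2(\mu-L)(U-\mu)/(U-L)$. Put*

$$E=\{a,\,A,\,\lceil m\rceil-1,\,m,\,\lfloor m\rfloor+1,\,B,\,b\}\cap[a,b].$$

*Let $H(q,r,a,b,m)$ be the maximum of $\pi_yg(y)+\pi_ug(u)+\pi_zg(z)$ over the triples $y<m\le u<z$ in $E$ for which*

$$\pi_y=\frac{\delta}{2(m-y)},\qquad \pi_z=\frac{\delta/2-(1-\pi_y)(u-m)}{z-u},\qquad \pi_u=1-\pi_y-\pi_z\tag{11}$$

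*are nonnegative. Then $f(x)=\max\{H(q,r,a,b,m),\,H(r,q,-b,-a,-m)\}$.*

### Proof of Theorem 1

Call a distribution of $\omega=\tilde\xi-x$ on $[a,b]$ *feasible* if it has the prescribed moments. The proof has seven steps.

**(i) Duality.** This step is the classical moment duality argument (see [9]), and it applies to all three families. Write the moment constraints as $\mathbb E\varphi(\omega)=\theta$, where $\varphi(\omega)$ is $\omega$, $(\omega,(\omega-m)^2)$ or $(\omega,|\omega-m|)$. Our assumptions place $\theta$ in the interior of $\operatorname{conv}\varphi([a,b])$.

On this convex hull, the function $F(\theta')=\sup\{\mathbb Ev:\mathbb E\varphi=\theta'\}$ is finite and concave. It therefore has an affine majorant that is exact at $\theta$. Let $p$ be the composition of this majorant with $\varphi$. Considering point masses gives $p\ge v$, and continuity of $p$ then gives $p\ge g$. Every feasible distribution satisfies

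$$\mathbb Ev\le\mathbb Eg\le\mathbb Ep=f(x).$$

Hence $f(x)=\sup\mathbb Eg$. This supremum is attained, because $g$ is upper semicontinuous and the feasible distributions form a weakly compact set.

Call a maximizer of $\mathbb Eg$ *optimal*. A feasible distribution is optimal exactly when it is concentrated on the compact *contact set*

$$K=\{\omega\in[a,b]:p(\omega)=g(\omega)\}.$$

By Carathéodory's theorem, the support of any optimal distribution contains the support of one with at most three atoms, or at most two for $\mathcal P^0$.

Now let $\mathcal P=\mathcal P^{\rm var}$. Then $p$ is a polynomial of degree at most two. Let $\gamma$ be its coefficient of $\omega^2$. Every term in (8) is at most $f(x)$. It remains to show that, possibly after reflection, one of the sets in (7) lies in $K$ and carries a feasible distribution.

**(ii) Three observations.** Let a feasible distribution be given. For $s>m$ and any $u$,

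$$\mathbb E[(\omega-u)(\omega-s)]=(s-m)(u-s^*).\tag{12}$$

(F1) If the support is $\{y,s\}$ with $y<s$, then (12) gives $y=s^*$, so the support is $T_1(s)$. If it is $\{y,y',s\}$ with $y<y'<s$, then (12) gives $y<s^*<y'$. If in addition $[y,y']$ is a cell, the support is $T_2(s)$.

(F2) We have $R(\tau)-\tau=(\mathbb E(\omega-\tau)^2)^{1/2}$. So if $z\ge\tau$ is an atom and $\big||\omega-\tau|-(z-\tau)\big|\le1$ throughout the support, then $|R(\tau)-z|<1$. The inequality is strict because $z$ has positive mass.

(F3) Suppose the support is finite, its largest point is an integer $z\ge-1$, and all its other points satisfy $|\omega+z|\le3$. Then $z-3\le|\omega|\le z+3$ on the support, with strict inequalities at $z$. Hence $|\rho-z|<3$, and $z\in S$.

**(iii) The case $\gamma\le0$.** First, we are done if some optimal distribution has at most three atoms, all in $\{a,A,B,b\}$. Indeed, up to reflection its support is then $\{y,s\}$ with $y<s$, or $\{a,A,s\}$, where $s\in\{B,b\}$. So (F1) applies. We call this the *endpoint case*.

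Next let $s=\max K$. Since $K$ carries a feasible distribution, $s>m$, and (12) with $u=\min K$ gives $s^*\ge\min K$. If $s^*\in K$, then $T_1(s)\subseteq K$.

Otherwise, let $y<s^*<y'$ be the nearest points of $K$ on the two sides of $s^*$. The product $(\omega-y)(\omega-y')$ is nonnegative on $K$, so its expectation is nonnegative. By (12), this rules out $y'=s$. Together with (12), it also shows that the masses (4) on $\{y,y',s\}$ are nonnegative. This triple therefore carries an optimal distribution.

*Case 1: $p$ is constant.* Then $K$ is the union of the cells of greatest height $h_k$. Since $h_k$ is convex in $k$, either $K=[a,b]$, or $K$ consists of one or both end cells. After reflection, $s=b$. Then either $T_1(b)\subseteq K$, or $(y,y')=(A,B)$ and we are in the endpoint case.

*Case 2: $p$ is not constant.* Being concave, $p$ has no local minimum in the interior of a cell. Thus $K\subseteq\Lambda\cup\{a,b\}$. The function $p-\max\{\ell_+,\ell_-\}$ is concave, and it is nonnegative on $\Lambda$ by (3).

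If it has no zero at an integer strictly between $A$ and $B$, we are in the endpoint case. If it has such a zero, it vanishes on $[A,B]$, so $\Lambda\subseteq K$. Then $s\in\{B,b\}$, and $[y,y']$, when defined, is a cell. Hence $T_1(s)$ or $T_2(s)$ is as required.

**(iv) The contact set when $\gamma>0$.** Assume $\gamma>0$ in steps (iv)–(vi). Let $c$ be the minimizer of $p$ on $[a,b]$. Near a point of $K\setminus\Lambda$ the function $g$ is constant, so that point is a local minimizer of $p$ on $[a,b]$. Hence

$$K\subseteq K_-\cup K_+\cup\{c\},\qquad K_\pm=\{k\in\Lambda:p(k)=\ell_\pm(k)\}.$$

Each function $p-\ell_\pm$ is strictly convex and is nonnegative on $\Lambda$. So each of $K_\pm$ has at most two elements, and two elements must be consecutive integers.

The lines $\ell_\pm$ cross at $t=(r-q)/(q+r)\in[-1,1]$. Points of $K_-$ are at most $t$, and points of $K_+$ are at least $t$.

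For $z\in K_+$, factor $p-\ell_+=\gamma(\omega-z)(\omega-z')$. Evaluating at $z\pm1$ gives

$$z'\le z+1\ \text{ if } z<B,\qquad z'\ge z-1\ \text{ if } z>A.\tag{13}$$

The same bounds hold for the second root $y'$ of $p-\ell_-$ when $y\in K_-$.

We claim that for $y\in K_-$ and $z\in K_+$ with $y<z$,

$$y+z\ge-3\ \text{ if } z<B,\qquad y+z\le3\ \text{ if } y>A.\tag{14}$$

Evaluating both factorizations at $t$ gives $(z-t)(z'-t)=(t-y)(t-y')$. If $z<B$, then also $y<B$, and (13) yields

$$(z-t)(z+1-t)\ge(t-y)(t-y-1),\quad\text{that is,}\quad \big(z-t+\tfrac12\big)^2\ge\big(t-y-\tfrac12\big)^2 .$$

Since $z\ge t$, it follows that $y+z\ge2t-1\ge-3$. The second half of (14) follows by reflection.

Let $T\subseteq K$ be the support of an optimal distribution with two or three atoms.

**(v) The case $T\subseteq\Lambda$.** If $T$ consists of two consecutive integers, then $T=T_1(\lfloor m\rfloor+1)$.

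Otherwise, $y=\min T$ and $z=\max T$ are not consecutive. If $y\in K_+$, then $z>t$, so $z\in K_+$ too, which is impossible. Thus $y\in K_-$, and likewise $z\in K_+$.

*Case 1: $T=\{y,z\}$.* Then $T=T_1(z)$. If $z=B$, we are done. If $y=A$, we are done after reflection. Otherwise (14) gives $|y+z|\le3$, so $z\in S$ by (F3).

*Case 2: $T$ has three points.* After reflection, the middle point lies in $K_-$. Then $T=\{y,y+1,z\}=T_2(z)$. If $z=B$, we are done. Otherwise, applying (14) to $(y,z)$ and to $(y+1,z)$ gives $-3\le y+z<y+1+z\le3$. Again $z\in S$ by (F3).

**(vi) The case $c\in T\setminus\Lambda$.** The point $c$ lies in a unique cell $C_k$, and $p(c)=h_k$. All other atoms lie in $\Lambda$ and satisfy $p>h_k$. We have $\ell_-\le h_k$ on $[k+1,\infty)$ and $\ell_+\le h_k$ on $(-\infty,k]$. So atoms to the right of $c$ lie in $K_+$, and atoms to its left lie in $K_-$.

If $c\in\{a,b\}$, reflect so that $c=b$. The other atoms then lie in $K_-$, and (F1) gives $T=T_1(b)$ or $T=T_2(b)$.

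Now suppose $a<c<b$. Then $c$ is not an integer. Reflection sends cell $k$ to cell $-k-1$, so we may assume $k\le-1$. Then

$$h_k=-rk=\ell_-(k+1),\qquad p(\omega)=h_k+\gamma(\omega-c)^2 .$$

The only possible atom to the left of $c$ is $k$. Indeed, an atom $y<c$ has $\ell_-(y)>h_k\ge0$, which forces $r>0$ and hence $\ell_-(c)>p(c)$. By convexity, $p<\ell_-$ on $(y,c]$. This interval thus contains no integer, so $y=k$.

If $T=\{k,c\}$, then its reflection is $T_1(\lfloor m\rfloor+1)$ for the reflected data.

Otherwise, let $z$ be the smallest atom to the right of $c$. Since $\ell_+(z)>h_k\ge0$, we have $q>0$. The number $\tau=\tau_k$ satisfies $\ell_+(\tau)=h_k$ and $-1\le\tau<z$. In particular, $z\ge0$. Three supports remain:

$$\{c,z\},\qquad\{k,c,z\},\qquad\{c,z,z+1\}.$$

The first is $T_1(z)$. For the second, (F1) gives $\lfloor z^*\rfloor=k$, and the contact conditions read

$$\gamma(c-k)^2=r,\qquad\gamma(z-c)^2=g(z)-h_k .$$

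Solving for $c$ shows that this support is $T_3(z)$. For these two supports we are done if $z=B$. We are also done if $z=k+1$, since then $z=\lfloor m\rfloor+1$. We may therefore assume $k+1<z<B$ for the first two supports.

For all three supports, there is now an atom in $K_+$ larger than $k+1$. This implies $\tau\ge c$. Otherwise $\ell_+(c)>p(c)$, and convexity would give $p(k+1)<\ell_+(k+1)$, contradicting (3).

Also, $|z'-z|\le1$. This follows from (13) for the first two supports, and $z'=z+1$ for the third. Evaluating $p-\ell_+$ at $\tau$ gives $(\tau-c)^2=(z-\tau)(z'-\tau)$. So $\tau-c$ is the geometric mean of $z-\tau$ and $z'-\tau$, and

$$|(\tau-c)-(z-\tau)|\le1 .\tag{15}$$

For the third support, this gives

$$c=\tau-\sqrt{(z-\tau)(z+1-\tau)},\qquad z-\tau<\tau-c<z+1-\tau.\tag{16}$$

Thus $|\omega-\tau|\in[z-\tau,\,z+1-\tau]$ on $T$, with strict inequalities at $c$. It follows that $z<R(\tau)<z+1$, so $T=T_4(k)$.

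It remains to prove $z\in S$ for the first two supports and $k\in J$ for the third.

*Case 1: $k=A-1$.* Here $k\in J$. The second support cannot occur, because $k\notin\Lambda$. For the first support, (15) and (F2) give $|z-R(\tau_{A-1})|<1$, so $z\in S$.

*Case 2: $k\ge A$.* We first show that $\tau<0$. If $z=0$, this follows from $\tau<z$. Suppose $z\ge1$. Then $z-1\in\Lambda$, and since $c<k+1$ and $k\le-1$,

$$q\ge p(z)-p(z-1)=\gamma\big(2(z-c)-1\big)\ge\gamma(1-2c)>\gamma(-2k-1)\ge\gamma|k| .$$

Moreover, $p(k)\ge\ell_-(k)=h_k+r$ gives $\gamma(c-k)^2\ge r$, and so $\gamma\ge r$. Therefore $q>r|k|=h_k$, which means $\tau<0$.

Thus $\tau\in[-1,0)$, and (15) gives $-3\le c+z\le1$. We treat the three supports in turn.

- For $\{c,z\}$, (F3) gives $z\in S$.
- For $\{k,c,z\}$, (14) gives $-3\le k+z<c+z\le1$, so (F3) again gives $z\in S$.
- For $\{c,z,z+1\}$, (16) gives $z<-c<z+3$. Hence $z<\rho<z+3$ and $z+1\le-k\le z+3$. So $|k+\rho|<3$, and $k\in J$.

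This proves (8).

**(vii) Continuity.** The loss $v$ is nonnegative and lower semicontinuous. By Fatou's lemma, $f$ is a supremum of lower semicontinuous functions, and so is lower semicontinuous. This holds for every family $\mathcal P$.

Let $\bar v$ be the upper semicontinuous hull of $v$ on $\mathbb R$, and put $\bar f(x)=\max_{\mathbb P\in\mathcal P}\mathbb E\,\bar v(\tilde\xi-x)$. Then $\bar f\ge f$, and $\bar f$ is upper semicontinuous because $\mathcal P$ is weakly compact. If $a,b\notin\mathbb Z$, then $\bar v=g$ on $[a,b]$, so $\bar f(x)=f(x)$ by step (i). Hence $f$ is continuous at such an $x$. ∎

### Proof of Theorem 2

By step (i) above, we may maximize $\mathbb Eg$.

**(i) Spreading mass.** Let $[\alpha,\beta]\subseteq[a,b]$. Mass on $[\alpha,\beta]$ can be moved onto $\alpha$, $\beta$ and the first and last integers of $(\alpha,\beta)$, keeping its mean and without decreasing $\mathbb Eg$.

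To do so, first spread the mass at each non-integer $\omega\in(\alpha,\beta)$ to the endpoints of $C_{\lfloor\omega\rfloor}\cap[\alpha,\beta]$. There $g$ is at least $g(\omega)$. Then spread the mass on the integers of $(\alpha,\beta)$ to the two extreme ones, using the convexity of the right-hand side of (3).

**(ii) The general formulas.** For $\mathcal P^0$, apply (i) to $[a,b]$ and reduce to at most two atoms. This gives (9).

For $\mathcal P^{\rm mad}$, apply (i) separately to $[a,m]$ and $[m,b]$, which also preserves $\mathbb E|\omega-m|$. We obtain an optimal distribution on $E$, and hence one with at most three atoms in $E$.

Since $\delta>0$, there are atoms on both sides of $m$. After reflection, exactly one atom is below $m$. If there are only two atoms, add $u=m$ with zero mass. The equations $\mathbb E(m-\omega)_+=\mathbb E(\omega-m)_+=\delta/2$ now give (11). Conversely, every triple in the definition of $H$ yields a feasible distribution. This proves (b).

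**(iii) The formulas under (A2).** Now $A\le m\le B$. The distribution on $\{A,B\}$ with mean $m$ shows that $f(x)\ge\ell_\pm(m)$. If $x\le L$, then $g\le\ell_+$ on $[a,b]$, so $f(x)=\ell_+(m)$. The case $x\ge U$ is its reflection.

Let $L<x<U$. By reflection, assume $qi\ge rj$. We have $A=1-j$, $B=i-1$, and

$$g(a)=rj,\qquad g(A)=\max\{\ell_+(A),rj\},\qquad g(B)=g(b)=qi .$$

Let $\ell$ be the nondecreasing line through $(a,rj)$ and $(B,qi)$. Then $\ell(m)$ is the second term in the first line of (10). The distribution on $\{a,B\}$ with mean $m$ gives $f(x)\ge\ell(m)$.

If $\ell(A)\ge\ell_+(A)$, then $\ell\ge g$ at $a,A,B,b$, and (9) gives $f(x)=\ell(m)$. This always happens when $j\ge2$, because then $\ell_+(A)\le0$.

Otherwise, since $\ell(B)=\ell_+(B)$, we have $\ell_+\ge\ell$ on $(-\infty,B]$. Then $\ell_+\ge g$ at the same four points, and $f(x)=\ell_+(m)$. ∎

**Remark.** Interval information reduces to these formulas by concavity.

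1. Suppose we know only the support and that $\mu\in[\mu_1,\mu_2]\subset(L,U)$. The maximum of $\mathbb Eg$ is concave in $m\in[a,b]$. It is largest at $a$ or at $b$, where $g$ is largest, so it is monotone in $m$. The DR-SIR function is therefore the larger of the values (9) for $\mu_1$ and $\mu_2$.

2. Suppose $\mu$ is known and the variance lies in a closed interval whose points satisfy (A1). The maximum of $\mathbb Eg$ is concave in $\sigma^2$, and it peaks at $\sigma_0^2=(m-y)(z-m)$, where $(y,z)$ attains (9). So (8) applies at the point of the interval nearest to $\sigma_0^2$.

## 3 Mixed-Integer Conic Reformulation

### Main Result

Let $M\ge\max\{|L|,|U|\}$, and consider the epigraph

$$W=\{(x,w):|x|\le M,\ w\ge f(x)\}.$$

A *mixed-integer convex representation of $W$ with $N$ integer variables* expresses $W$ as the projection of the points of a finite-dimensional convex set at which $N$ specified coordinates are integers. Put $D=U-L$.

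**Theorem 3.** *In (a) and (b), let $\mathcal P=\mathcal P^0$, let $L,U$ be integers, and assume (A2).*

*(a) The set $W$ has a MISOC representation with $\lceil\log_2D\rceil+3$ binary variables, four second-order cones, and $O(\log D)$ continuous variables and linear constraints.*

*(b) If $D\ge3$, every mixed-integer convex representation of $W$ has at least $\log_2(D-2)-2$ integer variables.*

*(c) Let $\mathcal P=\mathcal P^{\rm var}$ with $\sigma>0$, $r=0$, $\mu-L\ge3\sigma+2$ and $U-\mu\ge\sigma$. Then $W$ has no mixed-integer convex representation.*

**Remark.** The remark after Theorem 2 of [18] argues that each discontinuity of $f$ requires its own binary variable and constraint, so that $\Omega(U-L)$ constraints are necessary. Part (a) shows that this is not so.

The construction combines three standard devices: the identity $y=y^2$ for binary $y$ in a conic constraint (see, e.g., [1]), disjunctive formulations [4], and logarithmic encodings [17]. Parts (b) and (c) use the *midpoint lemma* of Lubin, Vielma and Zadik [11]:

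> If $W$ has a representation with $N$ integer variables, then among any $2^N+1$ points of $W$ there are two whose midpoint lies in $W$.

The lemma holds because two of the corresponding integer vectors agree modulo 2.

### Proof of Theorem 3

**(i) The conic pieces.** Let $\kappa=\lceil\log_2D\rceil$. For $e\in\{0,1\}$, put

$$i_e=\max\Big\{1,\Big\lceil\frac{r(D+e)}{q+r}\Big\rceil\Big\},\qquad\alpha_e=(q+r)i_e-r(D+e)\ge0 .$$

For $y=(y_0,\dots,y_{\kappa-1})$, abbreviate $i=i_e+\sum_l2^ly_l$ and $j=D+e-i$. Let $Z_e^+$ be the set of $(x,w,y)\in\mathbb R^2\times[0,1]^\kappa$ such that

$$\begin{gathered}
j\ge1,\qquad U-i\le x\le L+j,\qquad w\ge q(\mu-x+1),\qquad w\ge rj,\\
(w-rj)(i+x-L-1)\ \ge\ (\mu-L)\Big(\alpha_e+(q+r)\sum_l2^ly_l^2\Big).
\end{gathered}\tag{17}$$

Both factors on the left are affine and nonnegative, and the second is at least $D-1\ge1$. The last constraint is therefore a rotated second-order cone.

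For binary $y$, its right-hand side equals $(\mu-L)(qi-rj)$. The pairs $(i,j)$ that occur are exactly the positive integers with $i+j=D+e$ and $qi\ge rj$. For such a pair, the constraints on $w$ say that $w$ is at least the expression in the first line of (10).

- If $e=0$, then $x=U-i$, and this expression equals $f(x)$.
- If $e=1$, then $x\in[U-i,U-i+1]$. The expression is continuous on this interval and equals $f$ in its interior. By lower semicontinuity, it is at least $f$ at the endpoints.

So the points of $Z_0^+\cup Z_1^+$ with binary $y$ project into $W$. They cover all $(x,w)\in W$ with $L<x<U$ and $q\lceil U-x\rceil\ge r\lceil x-L\rceil$.

Define $Z_e^-$ by replacing $(x,\mu,q,r)$ with $(L+U-x,\,L+U-\mu,\,r,\,q)$. These two sets cover the second line of (10). Add the two polyhedra

$$\{-M\le x\le L,\ w\ge q(\mu-x+1),\ y=0\},\qquad\{U\le x\le M,\ w\ge r(x-\mu+1),\ y=0\}.$$

Then $W$ is the projection of the points with binary $y$ in a union of six sets $Z_1,\dots,Z_6$.

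**(ii) The union.** Choose distinct vectors $\beta^1,\dots,\beta^6\in\{0,1\}^3$. Introduce copies $(x^n,w^n,y^n)$ and weights $\lambda_n\ge0$, and require

$$\sum_n\lambda_n=1,\qquad\sum_n\lambda_n\beta^n\in\{0,1\}^3,\qquad(x,w,y)=\sum_n(x^n,w^n,y^n),\qquad y\in\{0,1\}^\kappa .$$

On copy $n$, impose the homogenized constraints of $Z_n$. That is, multiply the constant term of each affine expression by $\lambda_n$, and replace $\alpha_e$ by $\alpha_e\lambda_n^2$.

The $\beta^n$ are distinct vertices of the cube, so $\lambda$ is a unit vector. If $\lambda_n=0$, the homogenized constraints reduce to $x^n=0$, $y^n=0$ and $w^n\ge0$. Each $Z_n$ is closed under increasing $w$, so the system describes exactly the points of the union with binary $y$. It has $\kappa+3$ binary variables and four cones, which proves (a).

**(iii) The lower bound.** By reflection, assume $q\ge r$. For real $i>0$, define

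$$x_i=U-i+\frac iD,\qquad \psi(i)=r(D+1-i)+(\mu-L)\,\frac{(q+r)i-r(D+1)}{D-1+i/D}.$$

The last fraction is a constant minus a positive multiple of $1/(D-1+i/D)$. Thus $\psi$ is strictly concave.

Let $I$ be the set of integers in $[(D+1)/2,\,D-1]$. For $i\in I$, we have $\lceil U-x_i\rceil=i$ and $j=\lceil x_i-L\rceil=D+1-i\in[2,i]$. Step (iii) of the proof of Theorem 2 gives $f(x_i)=\psi(i)$.

If $i,i'\in I$ are distinct and have the same parity, then $\bar\imath=(i+i')/2\in I$, and $x_{\bar\imath}$ is the midpoint of $x_i$ and $x_{i'}$. By strict concavity, the midpoint of $(x_i,f(x_i))$ and $(x_{i'},f(x_{i'}))$ lies outside $W$.

Since $|I|=\lceil D/2\rceil-1$, some parity class of $I$ has at least $(D-2)/4$ elements. The midpoint lemma gives $2^N\ge(D-2)/4$, which proves (b).

**(iv) Non-representability.** Scale so that $q=1$, and note that (A1) holds. Put $n=\lfloor2\sigma/\sqrt3\rfloor+1$ and $z=n-1$.

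As $d$ runs over $(0,\sigma/\sqrt3)$, the function $u(d)=d+\sigma^2/d$ decreases from $\infty$ to $4\sigma/\sqrt3<2n$. So $u(d_0)=2n$ for some $d_0$ in this interval.

For $d$ near $d_0$, take $x=\mu-z+d$. Then $m=z-d$ and $z^*=z-u$, where $u=u(d)$. At $d_0$ we have

$$z^*=-n-1,\qquad m-z^*<2n<\mu-L,\qquad z-m<\sigma\le U-\mu .$$

Thus $a<z^*<0\le z<b$ for all $d$ near $d_0$. In particular, $x\in(L,U)$.

Let $p(\omega)=n(\omega-z^*)^2/u^2$. Then $p(z)=\ell_+(z)$, and

$$p(z\pm1)-\ell_+(z\pm1)=\frac{n(1\pm2u)}{u^2}\mp1 .$$

At $d_0$ both values equal $1/(4n)$, so both are positive for $d$ near $d_0$. By convexity, $p\ge\ell_+$ on $\mathbb Z$.

Since $p$ is nonnegative and increases on $[0,\infty)$, it follows that $p\ge g$. Equality holds at $z^*$ and $z$. The feasible distribution on $\{z^*,z\}$ is therefore optimal, and

$$f(\mu-z+d)=\frac{n\sigma^2}{\sigma^2+d^2}\qquad\text{for }d\text{ near }d_0 .$$

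This function is strictly concave for $d<\sigma/\sqrt3$. So $W$ contains infinitely many points whose pairwise midpoints lie outside $W$. The midpoint lemma proves (c). ∎

## 4 Numerical Illustration

We take the data $[L,U]=[20,80]$ and $\mu=50$ of [18], and evaluate $f$ at $x=50$. The uniform distribution on this interval has $\sigma^2=300$ and $\delta=15$. Table 1 shows how much each piece of information lowers the worst-case cost.

**Table 1:** Expected recourse cost at $x=50$

| Information | $(q,r)=(1,0)$ | $(q,r)=(1,1)$ |
|---|---|---|
| Mean and support | 15.254 | 30 |
| Mean, support and variance | 9.173 | 18.314 |
| Mean, support and MAD | 8.25 | 16 |
| Uniform distribution | 7.75 | 15.5 |

The variance entries can be checked by hand. For $(q,r)=(1,0)$, the maximum in (8) is attained by the set $\{-1-\sqrt{306},\,16,\,17\}$, which is of type $T_4$. The corresponding majorant is

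$$p(\omega)=(35-2\sqrt{306})\,(\omega+1+\sqrt{306})^2 .$$

One atom is irrational and lies on the flat part of the loss, although all the data are integers.

For $q=r=1$, a single expression covers a wide range of data. Let $n=\lfloor\rho\rfloor$, and suppose that $\sigma\ge1/2$ and $\pm(n+1)\in(a,b)$. Then

$$f(x)=1+\frac{\rho^2+n(n+1)}{2n+1}.\tag{18}$$

Indeed, $p(\omega)=1+(\omega^2+n(n+1))/(2n+1)$ majorizes $g$ and touches it at $\pm n$ and $\pm(n+1)$. A distribution on these points with second moment $\rho^2$ can have any mean of absolute value at most $(\rho^2+n(n+1))/(2n+1)$. The mean $m$ qualifies, because $\sigma^2+(|m|-n)(|m|-n-1)\ge0$. Taking $\rho^2=300$ gives the entry $641/35$.

## 5 Conclusions and Future Research

For a bounded support interval and known mean, the two-sided DR-SIR function has a formula of fixed size. This remains true when the variance or the MAD is also prescribed. Under mean–support information and the assumptions of Theorem 3, its epigraph needs $\log_2(U-L)+O(1)$ integer variables, and this many suffice. With a prescribed variance, an exact mixed-integer convex formulation can fail to exist.

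Several questions remain open. One is to find small approximate formulations for $\mathcal P^{\rm var}$. Another is to decide when the epigraph for $\mathcal P^{\rm mad}$ is MISOC representable. We have also not treated higher moments, or covariance constraints that couple the components of (1).

## References

[1] A. Atamtürk, G. Berenguer and Z.-J. M. Shen. A conic integer programming approach to stochastic joint location-inventory problems. *Operations Research*, 60:366–381, 2012.

[2] A. Ben-Tal and E. Hochman. More bounds on the expectation of a convex function of a random variable. *Journal of Applied Probability*, 9:803–812, 1972.

[3] W. K. Klein Haneveld, L. Stougie and M. H. van der Vlerk. Simple integer recourse models: convexity and convex approximations. *Mathematical Programming*, 108:435–473, 2006.

[4] S. Ceria and J. Soares. Convex programming for disjunctive convex optimization. *Mathematical Programming*, 86:595–614, 1999.

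[5] C. Courtois and M. Denuit. Moment bounds on discrete expected stop-loss transforms, with applications. *Methodology and Computing in Applied Probability*, 11:307–338, 2009.

[6] D. Kuhn, S. Shafiee and W. Wiesemann. Distributionally robust optimization. arXiv:2411.02549, 2024.

[7] H. Rahimian and S. Mehrotra. Distributionally robust optimization: a review. arXiv:1908.05659, 2019.

[8] W. Hürlimann. Extremal moment methods and stochastic orders. *Boletín de la Asociación Matemática Venezolana*, 15, 2008.

[9] S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[10] F. V. Louveaux and M. H. van der Vlerk. Stochastic programming with simple integer recourse. *Mathematical Programming*, 61:301–325, 1993.

[11] M. Lubin, J. P. Vielma and I. Zadik. Mixed-integer convex representability. *Mathematics of Operations Research*, 47:720–749, 2022.

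[12] A. Ninh, H. Hu and D. Allen. Robust newsvendor problems: effect of discrete demands. *Annals of Operations Research*, 275:607–621, 2019.

[13] K. Postek, W. Romeijnders, D. den Hertog and M. H. van der Vlerk. An approximation framework for two-stage ambiguous stochastic integer programs under mean-MAD information. *European Journal of Operational Research*, 274:432–444, 2019.

[14] A. Prékopa. The discrete moment problem and linear programming. *Discrete Applied Mathematics*, 27:235–254, 1990.

[15] H. Scarf. A min-max solution of an inventory problem. In *Studies in the Mathematical Theory of Inventory and Production*, pages 201–209. Stanford University Press, 1958.

[16] E. R. van Beesten, W. Romeijnders and D. P. Morton. Pragmatic distributionally robust optimization for simple integer recourse models. *SIAM Journal on Optimization*, 34, 2024. arXiv:2206.13250.

[17] J. P. Vielma and G. L. Nemhauser. Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Mathematical Programming*, 128:49–72, 2011.

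[18] W. Xie and S. Ahmed. Distributionally robust simple integer recourse. *Computational Management Science*, 15:351–367, 2018.

[19] Y. Zhang, Z. Li and E. Han. Distributionally robust optimization with integer recourse: convex reformulations and critical recourse decisions. Optimization Online, 2025.

For general background, see [3] on simple integer recourse and [6, 7] on distributionally robust optimization.
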